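# The price of bisection: a tight (log log N)² law for nested pretty good measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bisection decoder of Rosati and Giovannetti identifies one of $N=2^m$ quantum codewords with $m$ nested "yes-no" measurements. We study its pretty-good-measurement version, with each test built from the weighted codeword states and performed with the square-root update, without feedback unitaries. For every finite-dimensional ensemble its error probability is at most $14(\ln m+9)^2$ times the minimum one, whereas the quantum union bound gives a factor $8m$. We then construct ensembles on which a factor of order $\ln^2m$ is actually lost. They consist of equiprobable mixed states, which are not required to be product codewords of a fixed channel. In the worst case, this decoder is therefore reliable exactly when the minimum error is $o\big(1/(\log\log N)^2\big)$.

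## I. INTRODUCTION

The classical capacity of a quantum channel is attained by measuring many carriers jointly [1,2]. The standard decoder is the pretty good measurement (PGM) [3], whose error probability is at most twice the minimum $P_{\rm opt}$ for every ensemble [4]. Since it has one outcome per codeword, much work has gone into replacing it with a series of binary tests, as in sequential decoding [5,6] and in the successive cancellation decoder for polar codes [7].

Rosati and Giovannetti [8] proposed to halve the list of candidates at each step, so that $m$ tests decide among $N=2^m$ codewords. In one of their three implementations each test is a binary PGM between the two halves of the list. They attain the Holevo bound by controlling the disturbance that each test passes on to the next. Their argument needs an error $o(1/m^2)$ per test. Combined with Ref. [4], it bounds the total error by $O(m\sqrt{P_{\rm opt}})$.

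Gao's quantum union bound [9], whose short proof by O'Donnell and Venkateswaran [10] carries over to square-root updates, improves this to $8mP_{\rm opt}$. We know of no better general bound for this decoder. In some situations the number of steps plays no role at all. Any measurement can be realized exactly by a binary tree if the tests or the feedback unitaries are designed to undo the earlier disturbance [11,12]. Bitwise decoding is also block-optimal for binary linear codes on pure-state channels [13]. It is thus natural to ask whether the nested PGM is, like the PGM itself, optimal up to a constant.

In this paper we show that it is not, and we determine the order of the loss. Among all finite-dimensional ensembles with $P_{\rm opt}\le\epsilon$, its largest error probability is, for large $m$,

$$\Theta\big(\min\{1,\ \epsilon\ln^2 m\}\big).$$

The upper bound improves exponentially on the factor given by the union bound. The lower bound shows that disturbance does accumulate, even though each test is nearly optimal for its own bit.

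Two restrictions should be stressed. First, we build the tests from the codeword states, whereas Ref. [8] uses their typical projectors. The two choices coincide for equiprobable pure codewords. Second, our examples are mixed states whose dimension grows with $m$. We claim no lower bound for equiprobable pure states or for a fixed memoryless channel.

Section II defines the decoder, and Sec. III states four lemmas, which are proved in Appendix A. The upper bound is derived in Sec. IV A and the matching examples in Sec. IV B. Section V concludes.

## II. THE PROBLEM: THE COST OF DECODING BIT BY BIT

All spaces are finite-dimensional and inverse powers are taken on supports. We write $\|\cdot\|$ for the vector and operator norms and $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

An *ensemble* is a family of operators $\rho_x\ge0$, $x\in\{0,1\}^m$, of total trace one, so that $\operatorname{Tr}\rho_x$ is the prior probability of $x$. Its minimum error probability is

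$$P_{\rm opt}=1-\max_{\text{POVM }\{X_x\}}\sum_x\operatorname{Tr}[X_x\rho_x].$$

For a binary string $v$, let $S_v$ be the sum of the $\rho_x$ whose label begins with $v$. Having obtained the bits $v$, Bob performs the test

$$\Lambda_{vb}=S_v^{-1/2}S_{vb}S_v^{-1/2},\qquad b=0,1,$$

with Kraus operators $\sqrt{\Lambda_{vb}}$. As in Ref. [8], the projector on $\ker S_v$ is a null outcome, counted as a failure. The error probability of the protocol is

$$P_{\rm bis}=1-\sum_x\operatorname{Tr}[W_x\rho_xW_x^\dagger],\qquad W_x=\sqrt{\Lambda_{x_1\cdots x_m}}\cdots\sqrt{\Lambda_{x_1x_2}}\sqrt{\Lambda_{x_1}} .$$

The same tests could be performed with the Kraus operators $S_{vb}^{1/2}S_v^{-1/2}$, which differ from ours by feedback unitaries. Their product telescopes to the PGM, in the manner of Refs. [11,12]. For commuting states no feedback is needed, and $P_{\rm bis}\le2P_{\rm opt}$. Any further loss is therefore due to measurement back-action.

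## III. MATHEMATICAL TOOLS

### A. Errors of the pretty good measurement

For $0\le A\le S$ define

$$\operatorname{err}(A,S)=\operatorname{Tr}A-\operatorname{Tr}[AS^{-1/2}AS^{-1/2}].$$

We use the theorem of Barnum and Knill [4] in the following form: for any finite family of positive operators, normalized or not, the error of the PGM is at most twice the minimum error.

**Lemma 1** (Errors of the single tests). *For every ensemble and every $u\in\{1,\dots,m\}$,*

$$\sum_x\operatorname{err}(\rho_x,S_\emptyset)\le2P_{\rm opt},\qquad \sum_{|v|=u-1}\sum_{b}\operatorname{err}(S_{vb},S_v)\le2P_{\rm opt}.$$

We shall suppress large eigenvalues by means of the functions $f_s(y)=\sqrt{s/(s+y)}$, $s>0$. They have the representations

$$f_s(y)=\frac{\sqrt s}{\pi}\int_0^\infty\frac{dt}{\sqrt t\,(t+s+y)},\qquad \frac{f_s(y)}{\sqrt y}=\frac{\sqrt s}{\pi}\int_0^s\frac{dt}{\sqrt{t(s-t)}\,(t+y)}.\tag{1}$$

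The first one shows that $f_s$ is operator decreasing.

**Lemma 2** (Cutoffs). *Let $0\le A\le S$ and $\Lambda=S^{-1/2}AS^{-1/2}$. Then*

$$\operatorname{Tr}A-\operatorname{Tr}[A^{3/2}S^{-1/2}]\le\operatorname{err}(A,S),\tag{2}$$

$$\sum_{k\in\mathbb Z}2^k\big\|[f_{2^k}(A)-f_{2^k}(S)]\sqrt\Lambda\big\|_2^2\le64\operatorname{err}(A,S).\tag{3}$$

### B. Perturbation lemmas

**Lemma 3** (Stability of nearly projective tests). *Let $0\le A\le S$ and $0\le A'\le S'$, and define $\Lambda,\Lambda'$ as in Lemma 2. Suppose that the nonzero eigenvalues of $S'$ are at least $\mu$, and that $\|A-A'\|,\|S-S'\|\le\delta\mu$. Let $P$ be a projector with range in $\operatorname{supp}S'$ and $\|\Lambda'-P\|\le\delta$. Then*

$$\|(\sqrt\Lambda-P)y\|\le6\sqrt\delta\,\|y\|\qquad\text{for all }y\in\operatorname{supp}S'.$$

The last lemma is a special case of the relative perturbation theory of the polar decomposition [14]. It does not depend on the condition number of $Y$.

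**Lemma 4** (Polar factor). *Let $Y>0$, $H^2=0$ and $F=(1+H)Y$. The unitary $V=(FF^\dagger)^{-1/2}F$ satisfies $\|V-1\|_2\le2\|H\|_2$.*

## IV. THE ERROR OF THE BISECTION PROTOCOL

### A. Upper bound

**Theorem 1.** *For every $m\ge1$ and every finite-dimensional ensemble,*

$$P_{\rm bis}\le14(\ln m+9)^2\,P_{\rm opt}.$$

As in Ref. [10], we follow the overlap between the measured state and a reference vector. The new ingredient is that the reference moves along the tree. It avoids the directions in which the remaining codewords have much more weight than the transmitted one.

*Proof.* Decompose each $\rho_x$ into orthonormal eigenvectors $e$ with eigenvalues $\lambda>0$. Let $\mathbb E$ denote the average over all triples $(x,\lambda,e)$ with weights $\lambda$, and set $\bar\kappa=2P_{\rm opt}$. For a given triple write

$$S_u=S_{x_1\cdots x_u},\qquad\Lambda_u=\Lambda_{x_1\cdots x_u},\qquad\Delta_u=S_{u-1}-S_u .$$

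Thus $S_m=\rho_x$, while $S_0=S_\emptyset$ is common to all triples.

*Part i): the initial vector.* Put $\eta=\sqrt\lambda\,S_0^{-1/2}e$ and $\kappa=1-\langle e|\eta\rangle$. Summing over all triples gives

$$\sum|\eta\rangle\langle\eta|\le1.\tag{4}$$

In particular $\|\eta\|\le1$, so $\|e-\eta\|^2\le2\kappa$. Equation (2) and Lemma 1 give $\mathbb E\kappa\le\bar\kappa$.

For $t>0$, apply the inequality $\langle e|B^{-1}|e\rangle\ge2\operatorname{Re}\langle e|y\rangle-\langle y|B|y\rangle$ with $B=t+S_0$ and $y=\eta/(t+\lambda)$. Since $\langle\eta|S_0|\eta\rangle=\lambda$, we obtain

$$\Gamma(t):=\langle e|(t+S_m)^{-1}-(t+S_0)^{-1}|e\rangle\le\frac{2\kappa}{t+\lambda}.\tag{5}$$

We shall run the protocol on $\eta$, setting $\phi_0=\eta$ and $\phi_u=\sqrt{\Lambda_u}\,\phi_{u-1}$.

*Part ii): the reference vectors.* Let $R=64m^2$, and let $s$ be the power of two in $[R\lambda,2R\lambda)$. Define

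$$\gamma=f_s(\lambda)\ge\sqrt{64/65},\qquad\xi_u=\gamma^{-1}f_s(S_u)\,e .$$

Then $e-\xi_u=\gamma^{-1}[f_s(S_m)-f_s(S_u)]e$. The operator in brackets lies between $0$ and $f_s(S_m)-f_s(S_0)\le1$. By (1) and (5), the latter has expectation at most $2\kappa\gamma$ in $e$. Hence

$$0\le\langle e|e-\xi_u\rangle\le2\kappa,\qquad\|e-\xi_u\|\le1.5\sqrt\kappa.\tag{6}$$

Next we bound the total probability that the tests reject the reference vectors. Since $(B-\Delta)^{-1}\ge B^{-1}+B^{-1}\Delta B^{-1}$ for $B>\Delta\ge0$, telescoping gives

$$\sum_u\|\Delta_u^{1/2}(t+S_{u-1})^{-1}e\|^2\le\Gamma(t).$$

The vector $\xi_{u-1}$ lies in the support of $S_{u-1}$, where $1-\Lambda_u=S_{u-1}^{-1/2}\Delta_uS_{u-1}^{-1/2}$. The second formula in (1), Minkowski's inequality and (5) therefore yield

$$\Big(\sum_u\langle\xi_{u-1}|1-\Lambda_u|\xi_{u-1}\rangle\Big)^{1/2}\le\frac{\sqrt{2\kappa s}}{\pi\gamma}\int_0^s\frac{dt}{\sqrt{t(s-t)(t+\lambda)}}\le\frac{4\sqrt\kappa}{\pi\gamma}\big(1+\operatorname{arcsinh}\sqrt R\big).$$

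The last step follows by splitting the integral at $s/2$. Consequently

$$\ell:=\Big(\mathbb E\sum_u\langle\xi_{u-1}|1-\Lambda_u|\xi_{u-1}\rangle\Big)^{1/2}\le(1.3\ln m+5)\sqrt{\bar\kappa}.\tag{7}$$

*Part iii): the motion of the reference.* We have $\xi_u-\xi_{u-1}=\gamma^{-1}D_ue$, where $D_u=f_s(S_u)-f_s(S_{u-1})\ge0$.

Group the triples according to the prefix $x_1\cdots x_u$ and the value $s=2^k$. Within a group, the vectors $\phi_{u-1}$ are the images of the $\eta$'s under a single contraction, so they also obey (4). As $\lambda\le2^k/R$, the group contributes at most $2^kR^{-1}\|D_u\sqrt{\Lambda_u}\|_2^2$ to $\mathbb E\|D_u\phi_u\|^2$. Summing over the groups with (3) and Lemma 1,

$$\mathbb E\|D_u\phi_u\|^2\le64\bar\kappa/R=\bar\kappa/m^2.\tag{8}$$

*Part iv): the overlap.* Define

$$Q_u=2-2\,\mathbb E\operatorname{Re}\langle e|\phi_u\rangle=\mathbb E\|e-\phi_u\|^2+\mathbb E\big(1-\|\phi_u\|^2\big),\qquad Q=\max_{0\le u\le m}Q_u.$$

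One step changes the overlap by

$$\langle\xi_u|\phi_u\rangle-\langle\xi_{u-1}|\phi_{u-1}\rangle=\gamma^{-1}\langle e|D_u|\phi_u\rangle-\langle\xi_{u-1}|1-\sqrt{\Lambda_u}|\phi_{u-1}\rangle .$$

For the first term, positivity of $D_u$ gives $\operatorname{Re}\langle e|D_u|\phi_u\rangle\ge-\|e-\phi_u\|\,\|D_u\phi_u\|$. For the second we use $0\le1-\sqrt{\Lambda_u}\le1-\Lambda_u$, together with

$$\sum_{j\le u}\langle\phi_{j-1}|1-\Lambda_j|\phi_{j-1}\rangle=\|\eta\|^2-\|\phi_u\|^2\le1-\|\phi_u\|^2.$$

Summing over the steps, the Cauchy–Schwarz inequality with (7) and (8) gives

$$\mathbb E\operatorname{Re}\langle\xi_u|\phi_u\rangle\ge\mathbb E\operatorname{Re}\langle\xi_0|\eta\rangle-\big(\ell+1.01\sqrt{\bar\kappa}\big)\sqrt Q .$$

Now write

$$\langle\xi_u|\phi_u\rangle=\langle e|\phi_u\rangle-\langle e-\xi_u|e\rangle-\langle e-\xi_u|\phi_u-e\rangle$$

and apply (6). For $u=0$ this gives $\mathbb E\operatorname{Re}\langle\xi_0|\eta\rangle\ge1-5.2\bar\kappa$. For every $u$ it gives $\mathbb E\operatorname{Re}\langle\xi_u|\phi_u\rangle\le1-Q_u/2+1.5\sqrt{\bar\kappa Q}$. Therefore

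$$Q\le11\bar\kappa+\big(2\ell+6\sqrt{\bar\kappa}\big)\sqrt Q,\qquad\text{so}\qquad\sqrt Q\le2\ell+10\sqrt{\bar\kappa}.$$

Finally, $P_{\rm bis}=\mathbb E\|(1-W_x^\dagger W_x)^{1/2}e\|^2$. Replacing $e$ by $\eta$ through the triangle inequality,

$$\sqrt{P_{\rm bis}}\le\sqrt Q+\sqrt{2\bar\kappa}\le(2.6\ln m+22)\sqrt{2P_{\rm opt}},$$

which implies the claim. ∎

### B. Tightness of the bound

**Theorem 2.** *There are constants $c>0$ and $m_0$ with the following property. For every $m\ge m_0$ and $0<\epsilon\le1$ there is an ensemble of $2^m$ equiprobable, in general mixed, states on a finite-dimensional space such that*

$$P_{\rm opt}\le\epsilon,\qquad P_{\rm bis}\ge1-\exp(-c\,\epsilon\ln^2m).$$

The construction depends on a large integer $q$, eventually of order $\ln m$. Steps 1–3 produce one codeword with a component of weight about $\theta^2$ on a background. The tests that peel off this background reject the codeword with probability of order at least $q^2\theta^2$.

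The background is much heavier than the codeword, so we cannot afford to count it as an error of the optimal decoder. In Step 4 we assemble it from the small components of many lighter codewords, each of which is treated in the same way.

All spaces below are real and may be complexified at the end. Constants implied by $O(\cdot)$ are absolute.

A *ladder* is a sequence of positive definite operators with rank-one increments $A_u-A_{u-1}=|d_u\rangle\langle d_u|$. Its *directions* are the vectors $\nu_u=A_u^{-1/2}d_u$. The PGM that separates $A_{u-1}$ from the increment has the element $1-|\nu_u\rangle\langle\nu_u|$. We also set

$$\psi(y)=\frac{\sqrt y}{1+\sqrt y}.$$

#### 1. Step 1: a slowly turning ladder

The factor $q^2$ originates in the next lemma. One vector can be tested for a total time of order $q^2$ while the eigenvalues stay below $2^{O(q)}$.

**Lemma 5.** *For large $q$ there are a ladder $B_0,\dots,B_h$ on $\mathbb R^q$ and a vector $w_0$ with $\|w_0\|\le1$, such that $h\le2^{O(q)}$ and $1\le B_j\le2^{O(q)}$. With $\tau=q^2/(100h)$, the directions satisfy*

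$$\|\nu_j\|\le2\sqrt\tau\le\tfrac12,\qquad\langle\nu_j|\psi(B_j)|w_0\rangle\ge\sqrt\tau/20 .$$

*Proof.* Let $B_0=\operatorname{diag}(4,4^2,\dots,4^q)$ and $n=q^{-1/2}(1,\dots,1)$. Define the antisymmetric matrix

$$\Omega_{ij}=\frac{2^{i+j}}{q(4^j-4^i)}\qquad(i\ne j).$$

Comparing entries shows that $B_0/q+[\Omega,B_0]=B_0^{1/2}|n\rangle\langle n|B_0^{1/2}$. Put

$$B(s)=\exp(s/q)\exp(s\Omega)B_0\exp(-s\Omega),\qquad n(s)=\exp(s\Omega)n,\qquad d(s)=B(s)^{1/2}n(s).$$

It follows that $\dot B(s)=|d(s)\rangle\langle d(s)|$.

Take $(w_0)_i=q^{-3/2}\min\{i,q+1-i\}$, extended by zero outside $1\le i\le q$. Then $\|w_0\|\le1$ and $\langle n|w_0\rangle\ge1/4$. Moreover

$$|(\Omega w_0)_i|=\frac1q\Big|\sum_{k\ge1}\frac{(w_0)_{i+k}-(w_0)_{i-k}}{2^k-2^{-k}}\Big|\le6q^{-5/2},$$

so $\|\Omega w_0\|\le6/q^2$. For $0\le s\le q^2/100$ we therefore have $\|\exp(-s\Omega)w_0-w_0\|\le0.06$. The matrix $\psi(\exp(s/q)B_0)$ is diagonal with entries in $[2/3,1]$, and $n,w_0$ have nonnegative entries. Hence

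$$\langle n(s)|\psi(B(s))|w_0\rangle\ge\tfrac23\cdot\tfrac14-0.06>0.1 .$$

Now discretize, taking the increments $d_j=\sqrt\tau\,d(j\tau)$. On the interval considered, $d(s)$ and $\dot d(s)$ have norm at most $2^{O(q)}$, so $\|B_j-B(j\tau)\|\le2^{O(q)}\tau$. The functions $y^{-1/2}$ and $\psi$ are operator Lipschitz on $[1,\infty)$. Thus $\nu_j/\sqrt\tau$ and $\psi(B_j)$ are within $2^{O(q)}\tau$ of $n(j\tau)$ and $\psi(B(j\tau))$, respectively. It suffices to take $h=2^{Cq}$ with a large constant $C$. ∎

#### 2. Step 2: a schedule of rejections

We next prescribe the amplitude $\beta_u$ that each test is to remove. The quantity $E_u$ below will become the weight stored in two auxiliary dimensions, and it must stay positive.

**Lemma 6.** *For large $q$ there are a ladder $A_0,\dots,A_M$ on a space $\mathcal A$, a vector $w\in\mathcal A$, and real numbers $\beta_u$, with*

$$\dim\mathcal A,\ M\le2^{O(q)},\qquad2^{-O(q)}\le A_u\le2^{O(q)},\qquad\|\nu_u\|\le\tfrac12,\qquad1\le\|w\|^2\le2,$$

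*which have the following properties. Set*

$$a_u=\langle\nu_u|\psi(A_u)-\psi(A_0)|w\rangle,\qquad r_u=\sum_{j\le u}\beta_j\nu_j,\qquad E_u=\sum_{j\le u}(2\beta_ja_j-\beta_j^2)-\|r_u\|^2 .$$

*Then:*

*i) $\beta_1=a_1$, and $E_u\ge c_1$ for all $u\ge1$, with an absolute constant $c_1>0$;*

*ii) $\beta_u-a_u+\langle\nu_u|r_{u-1}\rangle=O(q^{-1/2})$ for $u\ge2$;*

*iii) $\sum_{u\ge2}\beta_u^2=q^2/80000$.*

*Proof.* Take the ladder of Lemma 5, and choose $\mu\ge2^{-O(q)}$ with $\mu B_h\le400^{-2}$. Let $\mathcal A$ be the direct sum of $\mathbb R$ and $q^5$ copies of $\mathbb R^q$, and set

$$A_0=1\oplus\mu B_0\oplus\dots\oplus\mu B_0,\qquad w=1\oplus q^{-5/2}w_0\oplus\dots\oplus q^{-5/2}w_0 .$$

The first step raises the one-dimensional block from $1$ to $4/3$. Then $\nu_1=1/2$ and $a_1=[\psi(4/3)-\psi(1)]/2>0$. With $\beta_1=a_1$ we get $E_1=3a_1^2/4$.

The other blocks are treated one after another, each in three phases. Write $\beta=q^{-5/2}\sqrt\tau/40$.

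- Run through $\mu B_0,\dots,\mu B_h$, with $\beta_u=-\beta$.
- Pass from $\mu B_h$ to $B_0$ by $2^{O(q)}$ rank-one increments of norm at most $\mu/4$, with $\beta_u=0$.
- Run through $B_0,\dots,B_h$, with $\beta_u=+\beta$.

All directions have norm at most $1/2$, and iii) holds because $h\tau=q^2/100$.

The blocks are orthogonal, so they contribute additively to $E_u$. The first and third phases have the same directions, so $\sum\beta_j\nu_j=0$ over a completed block. The term $\psi(A_0)$ then drops out of $\sum\beta_ja_j$. Since $\psi(\mu B_j)\le1/400$, a completed block contributes at least

$$2h\beta\,q^{-5/2}\sqrt\tau\Big(\frac1{20}-\frac1{200}\Big)-2h\beta^2\ge0 .$$

In the block under treatment, $\sum|\beta_j|\,\|\nu_j\|\le q^{-1/2}$ and $|a_j|\le q^{-5/2}\|\nu_j\|$. Its contribution to $E_u$ is thus $O(1/q)$ in modulus, which proves i) with $c_1=a_1^2/2$. The same two estimates give ii). ∎

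#### 3. Step 3: one codeword against a background

We now add a codeword and two auxiliary dimensions of very small eigenvalue. These dimensions let us steer the state by measurements alone, in the spirit of Zeno dragging [15].

**Lemma 7.** *For large $q$ there are a space $\mathcal J\supset\mathcal A$, a unit vector $e\perp\mathcal J$, a number $\theta$ with $2^{-O(q)}\le\theta\le2^{-q}$, and operators $\Delta_0,\dots,\Delta_M\ge0$ on $\mathcal J$, with the following properties. Put*

$$g=e+\theta w,\qquad G_{-1}=|g\rangle\langle g|,\qquad G_u=G_{u-1}+\Delta_u,\qquad\delta=(\theta^2/M)^2 .$$

*i) $G_0$ is positive definite on $\mathbb Re\oplus\mathcal J$, and $2\le\operatorname{Tr}G_M\le2^{O(q)}$. All nonzero eigenvalues of the $G_u$ and $\Delta_u$ are at least $2^{-2^{O(q)}}$.*

*ii) There are projectors $P_0,\dots,P_M$, with $P_0$ of rank one, such that*

$$\|G_u^{-1/2}G_{u-1}G_u^{-1/2}-P_u\|\le\delta,\qquad\|P_M\cdots P_1P_0\|^2\le1-q^2\theta^2/80000 .$$

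*Proof. The projectors.* On $\mathbb Re\oplus\mathcal A$ define

$$\hat A_u=A_u+|g\rangle\langle g|,\qquad\hat\nu_u=\hat A_u^{-1/2}d_u,\qquad z=\hat A_0^{1/2}e .$$

Then $\hat A_ue=g$ and $\|z\|=1$. Also $\|\hat\nu_u\|\le\|\nu_u\|\le1/2$, because $\hat A_u\ge A_u$.

Let $\chi_u=(1+A_u^{1/2})^{-1}=1-\psi(A_u)$. We expand in $\theta$, and write $\mathcal R$ for any remainder of norm at most $2^{O(q)}\theta^2$. The spectral bounds of Lemma 6 justify the expansion

$$\hat A_u^{1/2}=1\oplus A_u^{1/2}+\theta\big(|e\rangle\langle\chi_uw|+|\chi_uw\rangle\langle e|\big)+\mathcal R,$$

whose first-order term is checked by squaring. It gives

$$z=e+\theta\chi_0w+\mathcal R,\qquad\hat\nu_u=\nu_u-\theta\langle\nu_u|\chi_uw\rangle e+\mathcal R,\qquad\langle\hat\nu_u|z\rangle=\theta a_u+\mathcal R.\tag{9}$$

Let $\mathcal J=\mathcal A\oplus\mathbb R^2$. Put $b_1=\langle\hat\nu_1|z\rangle=\theta\beta_1+\mathcal R$, and $b_u=\theta\beta_u$ for $u\ge2$. Starting from $y_0=(z,0)$, we shall choose unit vectors $n_u=(\hat\nu_u,\alpha_u)$, with $\alpha_u\in\mathbb R^2$, so that

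$$\langle n_u|y_{u-1}\rangle=b_u,\qquad y_u:=y_{u-1}-b_un_u .\tag{10}$$

For $u=1$, any $\alpha_1$ of the correct length will do. Suppose (10) holds up to $u-1\ge1$. Then

$$y_{u-1}=\Big(z-\sum_{j<u}b_j\hat\nu_j,\ X\Big),\qquad\|y_{u-1}\|^2=1-\sum_{j<u}b_j^2,$$

for some $X\in\mathbb R^2$. Subtracting the squared norm of the first component and using (9),

$$\|X\|^2=\sum_{j<u}\big(2b_j\langle\hat\nu_j|z\rangle-b_j^2\big)-\Big\|\sum_{j<u}b_j\hat\nu_j\Big\|^2=\theta^2E_{u-1}+\theta\mathcal R .$$

Condition (10) asks that

$$\langle\alpha_u|X\rangle=\theta\big(\beta_u-a_u+\langle\nu_u|r_{u-1}\rangle\big)+\mathcal R .$$

Take $\theta=2^{-Cq}$ with a large constant $C$. By Lemma 6, $\|X\|\ge\theta\sqrt{c_1/2}$, while the required inner product is $O(\theta q^{-1/2})$. The length of $\alpha_u$ is prescribed and at least $\sqrt3/2$, but its direction in the plane is free. So (10) can be satisfied for large $q$.

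Set $P_0=|y_0\rangle\langle y_0|$ and $P_u=1-|n_u\rangle\langle n_u|$ for $u\ge1$. Then $\|P_M\cdots P_0\|^2=\|y_M\|^2=1-\sum_ub_u^2$, and Lemma 6 iii) gives the second inequality in ii).

*Their realization as PGMs.* Let $\zeta>0$ be small, and start from $G_M=\hat A_M\oplus\zeta1_2$. Suppose that $0<G_u\le G_M$ has the block form

$$G_u=\begin{pmatrix}\hat A_u&C^\dagger\\C&D\end{pmatrix}.$$

Factor it as $G_u=F_uF_u^\dagger$, where $F_u=(1+H)Y$ and

$$H=\begin{pmatrix}0&0\\C\hat A_u^{-1}&0\end{pmatrix},\qquad Y=\hat A_u^{1/2}\oplus(D-C\hat A_u^{-1}C^\dagger)^{1/2}.$$

Since $C\hat A_u^{-1}C^\dagger\le D\le\zeta$, we have $\|H\|_2^2\le2^{O(q)}\zeta$. By Lemma 4, the unitary $V_u=G_u^{-1/2}F_u$ is within $2^{O(q)}\sqrt\zeta$ of the identity.

For $u\ge1$ define

$$n_u'=(\hat\nu_u,\sqrt{1-\zeta}\,\alpha_u),\qquad\Delta_u=F_u|n_u'\rangle\langle n_u'|F_u^\dagger,\qquad G_{u-1}=G_u-\Delta_u .$$

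The first component of $F_un_u'$ is exactly $d_u\in\mathcal A$. Hence $\Delta_u$ acts on $\mathcal J$, and the upper block of $G_{u-1}$ is $\hat A_{u-1}$. Also $G_{u-1}\ge(\zeta/2)G_u$, so the recursion can continue. By construction,

$$G_u^{-1/2}G_{u-1}G_u^{-1/2}=V_u\big(1-|n_u'\rangle\langle n_u'|\big)V_u^\dagger .$$

At the bottom of the recursion, $G_0e=G_Me=g$ and $\langle e|G_0|e\rangle=1$. Thus $\Delta_0:=G_0-|g\rangle\langle g|$ is the Schur complement of this entry. It vanishes on $e$ and is at least $\lambda_{\min}(G_0)$ on $\mathcal J$. Furthermore $G_0^{-1/2}g=V_0F_0^\dagger e=V_0y_0$, so the element for $u=0$ is $V_0P_0V_0^\dagger$.

A choice $\zeta=2^{-C'q}$ with large $C'$ now gives the first inequality in ii). Finally, $G_0\ge(\zeta/2)^MG_M$ and $\|\Delta_u\|\ge\lambda_{\min}(G_0)/2$, which yields i). ∎

#### 4. Step 4: building the background from other codewords

*Proof of Theorem 2.* Put

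$$Z=\operatorname{Tr}G_M-1,\qquad\vartheta=\theta^2\|w\|^2,\qquad L=\lceil Z/\vartheta\rceil,\qquad\omega=\frac1Z\Big(\sum_u\Delta_u+\theta^2|w\rangle\langle w|\Big).$$

Thus $\omega$ is a full-rank state on $\mathcal J$, proportional to the compression of $G_M$. Let $\sigma\in(0,1)$ be a lower bound on the nonzero eigenvalues of $\omega$, $G_u/Z$ and $\Delta_u/Z$. Choose an integer $p$ with $3\cdot2^{-p/2}\le\delta\sigma^L$. By Lemma 7 we can arrange $L,p\le2^{O(q)}$.

*The codewords.* A *site* of generation $l\in\{1,\dots,L\}$ is a sequence

$$v=(i_1,u_1,\dots,i_{l-1},u_{l-1},i_l),\qquad i_j\in\{0,1\}^p,\quad u_j\in\{0,\dots,M\}.$$

We regard it as a binary string by writing each $u_j$ as $0^{M-u_j}1$.

The Hilbert space is the direct sum of a *shared* space $\mathcal J^{\otimes L}$ and one *private* space for each site. The private space of $v$ is a new copy of $\mathcal J^{\otimes(l-1)}\otimes e\otimes\mathcal J^{\otimes(L-l)}$. For an operator $Y$ on $\mathbb Re\oplus\mathcal J$, define

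$$[Y]_v=(2^pZ)^{-l}\,\Delta_{u_1}\otimes\dots\otimes\Delta_{u_{l-1}}\otimes Y\otimes\omega^{\otimes(L-l)},$$

acting on the sum of the shared space and the private space of $v$.

Each site $v$ carries the *site codeword* $[G_{-1}]_v$, at the address $v0^{M+1}$. Each site of the last generation also carries the codewords $[\Delta_u]_v$, at the addresses $(v,u)$. No address is a prefix of another. We pad all addresses with zeros to the length $m_q=L(p+M+1)\le2^{O(q)}$, and give unused addresses the operator $0$. Normalization is postponed, since it does not affect the tests.

Consider the sum of the codewords whose address begins with $(v,u)$. Its compression to the shared space is $[\Delta_u]_v$. This follows by downward induction on the generation, using the definition of $\omega$ and the $2^p$ values of the next index $i$. In the same way, the compression of the sum of all codewords is $\omega^{\otimes L}$.

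*The optimal decoder.* The total weight on the shared space is $1$. The total weight on the private spaces is

$$\sum_{l=1}^LZ^{-l}(Z-\vartheta)^{l-1}=\frac{1-(1-\vartheta/Z)^L}{\vartheta}\ge\frac1{4\theta^2}.$$

Each private space is occupied by a single codeword. After normalization, measuring which summand contains the state gives

$$P_{\rm opt}\le\epsilon_q:=4\theta^2,$$

and the site codewords have total probability at least $1/2$.

*The bisection decoder.* Fix a site $v$ of generation $l$, and let $S^{(u)}=S_{v0^{M-u}}$ for $-1\le u\le M$. This operator is the sum of $[G_{-1}]_v$ and of the codewords below $(v,j)$, $j\le u$.

Write the latter sum as $TT^\dagger$, and split $T=T_{\rm s}+T_{\rm p}$ according to shared and private rows. Then $T_{\rm s}T_{\rm s}^\dagger=[\sum_{j\le u}\Delta_j]_v$ has norm at most $2^{-pl}$. Different codewords have orthogonal private spaces, so $\|T_{\rm p}\|^2\le2^{-p(l+1)}$. Therefore

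$$\|S^{(u)}-[G_u]_v\|\le3\cdot2^{-pl-p/2}\le\delta\,2^{-pl}\sigma^L .$$

For $u\ge0$ the operators $[G_u]_v$ have a common support $\mathcal V$, and their nonzero eigenvalues are at least $2^{-pl}\sigma^L$.

Let $K_u$ be the Kraus operator of the test leading from $S^{(u)}$ to $S^{(u-1)}$. Let $\tilde P_u$ be $P_u$ tensored with the support projectors of the other factors. Lemmas 3 and 7 give

$$\|(K_u-\tilde P_u)y\|\le6\sqrt\delta\,\|y\|\qquad(y\in\mathcal V).\tag{11}$$

The range projector $\Pi$ of $K_0$ has the same rank as $S^{(-1)}=[G_{-1}]_v$, hence the same rank as $\tilde P_0$. For projectors of equal rank, $\|(1-\tilde P_0)\Pi\|=\|(1-\Pi)\tilde P_0\|$, and by (11) this is at most $6\sqrt\delta$.

We can therefore insert $\tilde P_0$ to the left of $K_0$, and then replace $K_1,\dots,K_M$ one at a time using (11). Since $\sqrt\delta=\theta^2/M$,

$$\|K_0K_1\cdots K_M\|=\|K_M\cdots K_1K_0\|\le\|P_M\cdots P_0\|+12\theta^2 .$$

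For the site codeword of $v$, the operator $W_x$ is $K_0\cdots K_M$ multiplied on both sides by contractions. Whatever the earlier tests have done, Lemma 7 ii) shows that this codeword is missed with probability at least a constant times $q^2\theta^2$, for large $q$. We have obtained an ensemble on $m_q$ bits with

$$P_{\rm opt}\le\epsilon_q,\qquad P_{\rm bis}\ge c_2q^2\epsilon_q,\qquad m_q/\epsilon_q\le2^{O(q)},$$

where $c_2>0$ is absolute.

*General $m$ and $\epsilon$.* Take $q=\lfloor c_3\ln m\rfloor$, with $c_3>0$ small enough that $m_q/\epsilon_q\le m$.

If $\epsilon\ge\epsilon_q$, take the tensor product of $j=\lfloor\epsilon/\epsilon_q\rfloor$ copies and concatenate the addresses. Then $P_{\rm opt}\le j\epsilon_q\le\epsilon$. Each test acts as the original test on one factor and as support projectors on the others. Hence

$$1-P_{\rm bis}\le(1-c_2q^2\epsilon_q)^j\le\exp(-c_2q^2\epsilon/2).$$

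If $\epsilon<\epsilon_q$, give our ensemble the weight $\epsilon/\epsilon_q$. Take its direct sum with an ensemble of mutually orthogonal states carrying the remaining weight. Then $P_{\rm opt}\le\epsilon$ and $P_{\rm bis}\ge c_2q^2\epsilon$.

In both cases we pad the addresses to length $m$. This leaves $P_{\rm opt}$ unchanged and cannot decrease $P_{\rm bis}$.

It remains to make the codewords equiprobable. Replace $\rho_x$ by

$$\tilde\rho_x=2^{-m}\sum_{t\in\{0,1\}^m}\rho_{x\oplus t}\otimes|t\rangle\langle t|,$$

where $x\oplus t$ is the bitwise sum. All these operators have trace $2^{-m}$. In each block $t$ the problem is the original one with relabelled outcomes, so neither error probability changes. ∎

Theorems 1 and 2 together give the announced law.

**Corollary.** *Let $\mathcal P(m,\epsilon)$ be the supremum of $P_{\rm bis}$ over finite-dimensional ensembles of $2^m$ states with $P_{\rm opt}\le\epsilon$. Uniformly in $m\ge m_0$ and $0<\epsilon\le1$,*

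$$\mathcal P(m,\epsilon)=\Theta\big(\min\{1,\epsilon\ln^2m\}\big).$$

*In particular, $\mathcal P(m,\epsilon_m)\to0$ if and only if $\epsilon_m\ln^2m\to0$, and $\mathcal P(m,\epsilon_m)\to1$ if $\epsilon_m\ln^2m\to\infty$. The same holds when the supremum is restricted to equiprobable ensembles.*

## V. CONCLUSIONS

We have determined, up to constants, the worst-case error of bisection decoding by nested PGMs with square-root updates. The argument of Ref. [8] guarantees reliability when the minimum error is $o(1/m^2)$, and the quantum union bound does so when it is $o(1/m)$. The exact requirement is $o(1/\ln^2m)$. Since feedback unitaries reduce the loss to a factor two, the factor $(\log\log N)^2$ measures what can be lost by omitting them.

Our examples rely on eigenvalues spread over many scales. We do not know whether a constant factor holds for equiprobable pure states, where Theorem 1 applies to the decoder of Ref. [8] without modification. The corresponding question for product codewords of a fixed channel is also open.

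## APPENDIX A: PROOFS OF LEMMAS

*Proof of Lemma 1.* The first inequality is the Barnum–Knill theorem. For the second, take an optimal POVM and keep only the $u$-th bit of its outcome. Use the resulting binary test to distinguish $S_{v0}$ from $S_{v1}$, for every $v$ of length $u-1$. These errors add up to at most $P_{\rm opt}$. The claim follows by applying the Barnum–Knill theorem to each pair. ∎

*Proof of Lemma 2.* Put $X=S^{-1/2}A^{1/2}$, $Y=A^{1/2}X$ and $\varepsilon=\operatorname{err}(A,S)=\operatorname{Tr}A-\operatorname{Tr}Y^2$.

From $A^{1/2}\le S^{1/2}$ we get $A^{1/4}S^{-1/2}A^{1/4}\le1$, so $0\le Y\le A^{1/2}$. Hence $\operatorname{Tr}[A^{3/2}S^{-1/2}]=\operatorname{Tr}[A^{1/2}Y]\ge\operatorname{Tr}Y^2$, which is (2). Expanding the squares and using $\|X\|\le1$, we also obtain

$$\|A^{1/2}-Y\|_2^2\le\varepsilon,\qquad\|A^{1/2}-XA^{1/2}\|_2^2\le2\varepsilon.\tag{A1}$$

For $z>0$ and $\sigma_k=2^k/z^2$,

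$$\sum_k2^k\Big|\frac{d}{dz}f_{2^k}(z^2)\Big|^2=\sum_k\frac{\sigma_k^2}{(1+\sigma_k)^3}\le\sum_k\min\{\sigma_k^2,\sigma_k^{-1}\}<4 .$$

Integrating in $z$ gives $\sum_k2^k|f_{2^k}(a)-f_{2^k}(b)|^2\le4(\sqrt a-\sqrt b)^2$ for $a,b\ge0$. Taking matrix elements between eigenvectors of $B\ge0$ and of $A$, we deduce

$$\sum_k2^k\|f_{2^k}(B)X-Xf_{2^k}(A)\|_2^2\le4\|B^{1/2}X-XA^{1/2}\|_2^2 .$$

By (A1), the norm on the right is at most $\sqrt{2\varepsilon}$ for $B=S$, and at most $(1+\sqrt2)\sqrt\varepsilon$ for $B=A$. The triangle inequality then gives

$$\sum_k2^k\|[f_{2^k}(A)-f_{2^k}(S)]X\|_2^2\le4(1+2\sqrt2)^2\varepsilon\le64\varepsilon .$$

Since $XX^\dagger=\Lambda$, this is (3). ∎

*Proof of Lemma 3.* Rescale so that $\mu=1$. For a unit vector $y\in\operatorname{supp}S'$ put $y'=S'^{-1/2}y$, so that $\|y'\|\le1$. The inequality $\|S^{1/2}-S'^{1/2}\|\le\|S-S'\|^{1/2}$ [16] gives $\|y-S^{1/2}y'\|\le\sqrt\delta$.

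If $Py=0$, then $\langle y'|A'|y'\rangle\le\delta$, and

$$\|\sqrt\Lambda\,y\|\le\langle y'|A|y'\rangle^{1/2}+\sqrt\delta\le3\sqrt\delta .$$

If $Py=y$, then $\langle y'|S'-A'|y'\rangle\le\delta$, and

$$\|(1-\sqrt\Lambda)y\|\le\|\sqrt{1-\Lambda}\,y\|\le\langle y'|S-A|y'\rangle^{1/2}+\sqrt\delta\le3\sqrt\delta .$$

A general $y$ is the sum of two vectors of these types. ∎

*Proof of Lemma 4.* Let $Y'=(FF^\dagger)^{1/2}$, so that $Y'V=(1+H)Y$. Taking adjoints and using $(1+H)^{-1}=1-H$ gives $VY=Y'(1-H^\dagger)$. Therefore

$$Y'(V-1)+(V-1)Y=HY-Y'H^\dagger .$$

Take matrix elements between eigenvectors of $Y'$ and of $Y$. They satisfy $|(V-1)_{ij}|\le|H_{ij}|+|(H^\dagger)_{ij}|$, and the claim follows. ∎
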